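\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\amax}{a_{\max}}
\newcommand{\agap}{a_{\mathrm{gap}}}

\title{One Player Stands Still:\\
A Short Proof of Constant Regret for Optimistic Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lazarsfeld, Piliouras, Sim, and Skoulakis that \textit{Optimistic Fictitious Play}, under any tiebreaking rule, has constant regret in $2\times2$ zero-sum games with a unique interior equilibrium. The proof rests on one observation: if regret is large, then some player repeats their action, and so the other player's prediction is \textit{exact}. It needs no normal form for the game and no description of the trajectory. It also removes the assumption on the equilibrium: in \textit{every} $2\times2$ zero-sum game, regret is at most six times the range of the payoffs. As a complement, we show that regret can grow as $\Omega(\log T)$ in a $2\times3$ game, so the theorem does not extend to all zero-sum games.
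\end{abstract}

\section{Introduction}
\label{sec:intro}

In Fictitious Play (FP) \citep{brown1951}, each player best responds to the opponent's history. In zero-sum games the sum of the two players' regrets, which we simply call \textit{regret}, is sublinear \citep{robinson1951}. However, it can grow like $\sqrt T$ even with two strategies per player \citep{abernethy2021}. \textit{Optimistic} algorithms, which count the latest feedback twice, bring regret down to a constant, but their standard analysis depends on regularization \citep{rakhlin2013,syrgkanis2015}.

\citet{lpss2025} showed that regularization can be dropped in $2\times2$ games with a unique interior Nash equilibrium (NE): there, Optimistic Fictitious Play (OFP) has constant regret however ties are broken. Their proof, the only one we know of, follows the geometry of the trajectory. It puts the payoff matrix in a singular normal form and projects the cumulative payoffs to a plane. It then divides this plane into four quadrants and four rays, proves that distant iterates visit these regions in cyclic order, and computes the change in regret for each kind of transition. This leads us to ask: \textit{Is there a direct reason for constant regret that does not require knowing where the iterates go?}

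\subsection{Our Contributions}

We give such a reason, and it yields a stronger statement.

\begin{informal}[See Theorem~\ref{thm:main}]
\textit{In every $2\times2$ zero-sum game, from every initialization and under every tiebreaking rule, OFP has regret at most $6D$, where $D$ is the largest payoff minus the smallest.}
\end{informal}

The proof takes three short paragraphs (Section~\ref{sec:proof}) and invokes no outside result. It uses the two-strategy assumption in one step only. This assumption cannot be removed in general, which gives a negative answer to the question of \citet[Section~5]{lpss2025} of whether OFP has constant regret in all zero-sum games.

\begin{informal}[See Theorem~\ref{thm:lower}]
\textit{There is a $2\times3$ zero-sum game in which OFP has regret $\Omega(\log T)$, from almost every initialization and under every tiebreaking rule.}
\end{informal}

The two proofs are independent. Table~\ref{table:results} compares the guarantees.

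\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
& \textbf{Games} & \textbf{Regret of OFP}\\ \hline
\citet{lpss2025} & $2\times2$, unique interior NE & $\le 8\amax(1+2\amax/\agap)^2$\\
Theorem~\ref{thm:main} & all $2\times2$ & $\le 6D\le12\amax$\\
Theorem~\ref{thm:lower} & a $2\times3$ game & $\Omega(\log T)$
\end{tabular}
\caption{\small Here $\amax$ is the largest absolute value of a payoff and $\agap$ is the least distance between two payoffs. Since $\agap\le2\amax$, the bound in the first row is always at least $32\amax$.}
\label{table:results}
\end{table}

\subsection{Other Related Work}

\noindent\textbf{Optimistic learning in games.}
\citet{rakhlin2013} and \citet{syrgkanis2015} exploit the principle that a slowly moving opponent is easy to predict, with the regularizer enforcing slow movement. We use the same principle, but a large lead in cumulative payoff takes the place of the regularizer. OFP itself was proposed by \citet{abernethy2021}, who conjectured that it has constant regret on diagonal payoff matrices.

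\smallskip\noindent\textbf{Energy arguments.}
The view of regret as an energy of the cumulative payoffs appears in \citet{abernethy2021} and \citet{lpsw2025}. The planar reduction of $2\times2$ games, which we avoid, is due to \citet{bailey2019}. We keep two ideas of \citet{lpss2025}: the plan of showing that energy cannot increase above a threshold, and the remark that it does not increase when the predicted and true payoffs have a common best response. Our first step, which bounds the energy by the spreads of the two payoff vectors, goes back to the convergence proof of \citet{robinson1951}. What is new is the argument that joins these pieces.

\smallskip\noindent\textbf{Lower bounds for Fictitious Play.}
In larger games, standard FP can converge at arbitrarily slow polynomial rates, both with adversarial ties \citep{daskalakis2014} and without ties \citep{abernethy2026}. \citet{moon2026} showed that its time averages can fail to converge to a point when there is a continuum of equilibria. Theorem~\ref{thm:lower} uses one of Moon's examples, and turns the ``inertia'' he identified into a regret lower bound for OFP.

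\section{Preliminaries}
\label{sec:prelims}

We write $\Delta_n$ for the probability simplex in $\R^n$ and $e_1,\dots,e_n$ for its vertices. For $v\in\R^n$, let $\max v$ be its largest coordinate. A \textit{best response} to $v$ is a point $x\in\Delta_n$ with $\langle x,v\rangle=\max v$.

\subsection{Online Learning in Zero-Sum Games}

Fix a payoff matrix $A\in\R^{m\times n}$. In each round $t=0,1,\dots$ the players choose $x^t=(x^t_1,x^t_2)\in\Delta_m\times\Delta_n$, and Player $i$ observes the payoff vector $g^t_i$, where
\[
g^t=(g^t_1,g^t_2)=(Ax^t_2,\,-A^\top x^t_1)=Jx^t,
\qquad
J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.
\]
Each player's payoff vector depends only on the \textit{opponent's} strategy. Since $J$ is skew-symmetric,
\begin{equation}
\langle x,Jx\rangle=0\quad\text{for all }x.
\label{eq:skew}
\end{equation}
As in \citet{lpss2025}, the regret is
\[
\reg(T)=\max_{x\in\Delta_m}\Big\langle x,\sum_{t=0}^TAx^t_2\Big\rangle
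-\min_{x\in\Delta_n}\Big\langle x,\sum_{t=0}^TA^\top x^t_1\Big\rangle .
\]
This is $T+1$ times the duality gap of the average strategies, so constant regret means that the gap decays as $O(1/T)$.

\subsection{Optimistic Fictitious Play}

Let $y^t=(y^t_1,y^t_2)=\sum_{k=0}^{t-1}g^k$ be the cumulative payoffs, with $y^0=0$. An optimistic player predicts $y^{t+1}$ by assuming that the last payoff vector will recur.

\begin{definition}[OFP]
The initial point $x^0\in\Delta_m\times\Delta_n$ is arbitrary. For $t\ge1$ and $i\in\{1,2\}$, the strategy $x^t_i$ is a vertex that is a best response to $\widetilde y^{t+1}_i$, where
\[
\widetilde y^{t+1}=y^t+g^{t-1}.
\]
\end{definition}

\begin{remark}[Tiebreaking]
Our results hold for every sequence that satisfies this definition. They therefore cover all tiebreaking rules, including random and adversarial ones.
\end{remark}

\section{Regret Bounds for Optimistic Fictitious Play}
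\label{sec:results}

\begin{theorem}
\label{thm:main}
Let $A\in\R^{2\times2}$ be arbitrary, and let $D=\max_{k,\ell}A_{k\ell}-\min_{k,\ell}A_{k\ell}$. From any initialization and under any tiebreaking rule, OFP satisfies $\reg(T)\le6D$ for all $T\ge0$.
\end{theorem}

This implies the main theorem of \citet[Theorem~3.1]{lpss2025} and, by Table~\ref{table:results}, its quantitative form (their Theorem~3.5). For every game, the bound is within a factor of six of the best one that is uniform in $x^0$ and $T$. Indeed, starting from a row with a smallest entry and a column with a largest entry gives $\reg(0)=D$.

With a third column, regret can be unbounded. We prove the following in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let
\[
A=\begin{pmatrix}1&0&1/4\\0&1&1/4\end{pmatrix},
\]
let $x^0_1\in\Delta_2$ be arbitrary, and let $x^0_2=(p,q,1-p-q)\in\Delta_3$ with $p-q\notin\mathbb Z$. Under any tiebreaking rule, OFP satisfies $\reg(T)\ge\frac14\lfloor\log_9T\rfloor$ for all $T\ge1$.
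\end{theorem}

\subsection{Intuition and Overview of the Proof of Theorem~\ref{thm:main}}

\paragraph{Energy and regret.}
The \textit{energy} of $y=(y_1,y_2)$ is
\[
\Psi(y)=\max_{x\in\Delta_m\times\Delta_n}\langle x,y\rangle=\max y_1+\max y_2 .
\]
By definition, $\reg(T)=\Psi(y^{T+1})$.

\paragraph{Two ways to be right.}
Energy cannot increase in a round where both players best respond to the true vector $y^{t+1}$. A player does so if one action is so far ahead that prediction errors are irrelevant. A player also does so if there is no prediction error. Large energy puts one player in the first situation. That player stands still, which puts the opponent in the second. Ties need no separate treatment: the first player has none, and for the second every tied action is a true best response.

\section{Bounded Energy Under Optimistic Fictitious Play}
\label{sec:proof}

Let $A\in\R^{2\times2}$. Define the \textit{margin} of $v\in\R^2$ to be $\mu(v)=|v_1-v_2|$. The coordinates of $Ax^t_2$ and $A^\top x^t_1$ are weighted averages of entries of $A$, so
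\begin{equation}
\mu(g^t_i)\le D\quad\text{for all $t\ge0$ and $i\in\{1,2\}$.}
\label{eq:step}
\end{equation}

\begin{lemma}
\label{lem:main}
For every $t\ge0$, if $\Psi(y^{t+1})>6D$, then $\Psi(y^{t+1})\le\Psi(y^t)$.
\end{lemma}

\begin{proof}
\textit{Step 1: some player has a large margin.}
Let $\bar x$ be the average of $x^0,\dots,x^t$. Then $y^{t+1}=(t+1)J\bar x$, so $\langle\bar x,y^{t+1}\rangle=0$ by \eqref{eq:skew}. Therefore
\[
6D<\Psi(y^{t+1})
=\sum_{i=1}^2\Big(\max y^{t+1}_i-\langle\bar x_i,y^{t+1}_i\rangle\Big)
\le\mu(y^{t+1}_1)+\mu(y^{t+1}_2).
\]
Fix a player $i$ with $\mu(y^{t+1}_i)>3D$. By \eqref{eq:step} this forces $t\ge3$.

\smallskip\noindent
\textit{Step 2: that player stands still.}
The predictions used in rounds $t$ and $t-1$ are
\begin{equation}
\widetilde y^{t+1}=y^{t+1}-g^t+g^{t-1}
\qquad\text{and}\qquad
\widetilde y^{t}=y^{t+1}-g^t-g^{t-1}+g^{t-2}.
\label{eq:pred}
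\end{equation}
By \eqref{eq:step}, adding or subtracting at most three payoff vectors cannot close a margin greater than $3D$. So $y^{t+1}_i$, $\widetilde y^{t+1}_i$, and $\widetilde y^t_i$ have the same unique best response. Hence $x^t_i=x^{t-1}_i$, and $x^t_i$ is a best response to $y^{t+1}_i$.

\smallskip\noindent
\textit{Step 3: the opponent predicts exactly.}
Let $j$ be the other player. Since $x^t_i=x^{t-1}_i$, we have $g^t_j=g^{t-1}_j$, and \eqref{eq:pred} gives $\widetilde y^{t+1}_j=y^{t+1}_j$. Thus $x^t_j$ is a best response to $y^{t+1}_j$. Both players now best respond to $y^{t+1}$, so by \eqref{eq:skew},
\[
\Psi(y^{t+1})=\langle x^t,y^{t+1}\rangle=\langle x^t,y^t+Jx^t\rangle=\langle x^t,y^t\rangle\le\Psi(y^t).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Psi(y^0)=0$, and Lemma~\ref{lem:main} gives $\Psi(y^{t+1})\le\max\{6D,\Psi(y^t)\}$ for all $t\ge0$. By induction, $\reg(T)=\Psi(y^{T+1})\le6D$.
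\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

OFP has constant regret in $2\times2$ games because large regret makes one player perfectly predictable. Steps~1 and~3 hold in any dimension if the margin is read as the largest coordinate minus the smallest. Only Step~2 needs two strategies. With three, the best action can be far ahead of the worst and still be tied with the second best.

\smallskip\noindent\textbf{Limitations.}
Like the original theorem, Theorem~\ref{thm:main} bounds the sum of the players' regrets and not each one separately. We do not revisit the separate lower bound of \citet{lpss2025} for Alternating Fictitious Play. The game in Theorem~\ref{thm:lower} has a continuum of equilibria, so it does not decide whether OFP has constant regret in larger games with a unique equilibrium, such as positive diagonal games.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2021)]{abernethy2021}
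Abernethy, J., Lai, K.~A., and Wibisono, A. (2021).
Fast convergence of fictitious play for diagonal payoff matrices.
In \textit{SODA}. arXiv:1911.08418.

\bibitem[Abernethy et~al.(2026)]{abernethy2026}
Abernethy, J., Lazarsfeld, J., and Wibisono, A. (2026).
Arbitrarily slow polynomial convergence of fictitious play.
arXiv:2610.08768.

\bibitem[Bailey and Piliouras(2019)]{bailey2019}
Bailey, J.~P. and Piliouras, G. (2019).
Fast and furious learning in zero-sum games: Vanishing regret with non-vanishing step sizes.
In \textit{NeurIPS}. arXiv:1905.04532.

\bibitem[Brown(1951)]{brown1951}
Brown, G.~W. (1951).
Iterative solution of games by fictitious play.
In \textit{Activity Analysis of Production and Allocation}. Wiley.

\bibitem[Daskalakis and Pan(2014)]{daskalakis2014}
Daskalakis, C. and Pan, Q. (2014).
A counter-example to Karlin's strong conjecture for fictitious play.
In \textit{FOCS}. arXiv:1412.4840.

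\bibitem[Lazarsfeld et~al.(2025a)]{lpss2025}
Lazarsfeld, J., Piliouras, G., Sim, R., and Skoulakis, S. (2025a).
Optimism without regularization: Constant regret in zero-sum games.
In \textit{NeurIPS}. arXiv:2506.16736.

\bibitem[Lazarsfeld et~al.(2025b)]{lpsw2025}
Lazarsfeld, J., Piliouras, G., Sim, R., and Wibisono, A. (2025b).
Fast and furious symmetric learning in zero-sum games: Gradient descent as fictitious play.
In \textit{COLT}. arXiv:2506.13086.

\bibitem[Moon(2026)]{moon2026}
Moon, J. (2026).
Zero-sum fictitious play cannot converge to a point.
arXiv:2604.07544.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013}
Rakhlin, A. and Sridharan, K. (2013).
Optimization, learning, and games with predictable sequences.
In \textit{NeurIPS}.

\bibitem[Robinson(1951)]{robinson1951}
Robinson, J. (1951).
An iterative method of solving a game.
\textit{Annals of Mathematics}, 54:296--301.

\bibitem[Syrgkanis et~al.(2015)]{syrgkanis2015}
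Syrgkanis, V., Agarwal, A., Luo, H., and Schapire, R.~E. (2015).
Fast convergence of regularized learning in games.
In \textit{NeurIPS}.

\end{thebibliography}

\appendix

\section{Proof of the Regret Lower Bound}
\label{app:lower}

The matrix in Theorem~\ref{thm:lower} is from \citet[Equation~(10)]{moon2026}. We show that regret is at least proportional to the number of rounds in which Player~2 avoids the third column, and that such rounds keep occurring.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: regret counts departures from column 3.}
Let $x^*=((\frac12,\frac12),e_3)$, and let $w^t$ be the weight that $x^t_2$ puts on column~3. Then
\[
\langle x^*,g^t\rangle=\tfrac12(1-w^t)+\tfrac14w^t-\tfrac14=\tfrac14(1-w^t)\ge0 .
\]
Since $x^t_2$ is a vertex for $t\ge1$, summing over $t$ gives
\begin{equation}
\reg(T)\ge\langle x^*,y^{T+1}\rangle\ge\tfrac14\,\big|\{1\le t\le T: x^t_2\ne e_3\}\big| .
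\label{eq:count}
\end{equation}

\smallskip\noindent
\textit{Step 2: for every integer $s\ge1$, some round $t\in[s,8s]$ has $x^t_2\ne e_3$.}
Suppose not. The difference between the two coordinates of $y^s_1$ lies in $p-q+\mathbb Z$, so it is nonzero. Let $r\in\{1,2\}$ index the smaller coordinate. For $s<t\le8s$, the prediction $\widetilde y^{t+1}_1$ equals $y^s_1$ plus a multiple of $(1,1)$, so Player~1 does not play row $r$ in round $t$.

In round $8s$, Player~2 chooses a smallest coordinate of
\[
-\widetilde y^{8s+1}_2=A^\top\Big(\sum_{k=0}^{8s-1}x^k_1+x^{8s-1}_1\Big).
\]
Coordinate $r$ is the total weight on row $r$ inside the parentheses. Only rounds $0,\dots,s$ contribute to it, so it is at most $s+1\le2s$. Coordinate $3$ equals $(8s+1)/4>2s$. Hence $x^{8s}_2\ne e_3$, a contradiction.

\smallskip
The intervals $[9^k,8\cdot9^k]$ for $0\le k<\lfloor\log_9T\rfloor$ are disjoint and lie in $[1,T]$. By Step~2, each contains a round counted in \eqref{eq:count}, which proves the theorem.
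\end{proof}

\end{document}
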